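\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{latexsym,amsthm,amsmath,amssymb,url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\al}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OML}{\textsc{Odd Max Lin-2 AA}}

\begin{document}

\title{Odd Max Lin-2 above Average with Bounded Occurrence and Unbounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider $m$ linear equations over $\mathbb{F}_2$ with positive integral weights and distinct nonempty left-hand sides, such that each variable occurs in at most $\rho$ equations. The excess of an assignment is the weight it satisfies minus the weight it falsifies. The system is odd if there is a set of variables of which every equation contains an odd number.

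Crowston, Gutin and Jones (Inform. Process. Lett. 110, 2010) showed that excess $m/(2\rho)$ can always be attained, however long the equations are. For unweighted equations of odd length $r$, Barak et al. (APPROX 2015) obtained excess $e^{-O(r)}m/\sqrt{\rho}$. We ask which exponent of $\rho$ is correct for odd systems when the length of the equations is not restricted.

We prove that the exponent is $1/2$. Every odd system has an assignment of excess $m\rho^{-1/2}2^{-O(\sqrt{\log\rho})}$, and one can be found in expected polynomial time. For systems that are not odd, the same bound holds for the absolute value of the excess. A loss of $\sqrt{\log\rho}$ is unavoidable, and for no constant $g$ is it enough that every $g$ equations form an odd system. The proof also shows that a function $f:\{-1,1\}^n\to[-1,1]$ with $s$ nonzero Fourier coefficients, of any degree, has a variable of influence at least $\Var(f)^2\,2^{-O(\sqrt{\log s})}$.
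\end{abstract}

\section{Introduction}\label{sec:intro}

A problem with a parameter $k$ is \emph{fixed-parameter tractable} if its instances $I$ can be solved in time $f(k)|I|^{O(1)}$ for some computable function $f$. When a maximization problem is parameterized above its average value, tractability often comes from an extremal statement: every large reduced instance has a solution that beats the average by $k$. The strength of this statement determines how large the remaining instances can be.

Consider Max Lin-2, in which we are given $m$ linear equations over $\mathbb{F}_2$ with positive integral weights. The \emph{excess} of an assignment is the weight of the satisfied equations minus the weight of the falsified ones, so the average excess is zero. Mahajan et al. \cite{MRS} asked about the complexity of beating the average by $k$. For systems with distinct left-hand sides, Gutin et al. \cite{GKSY} proved fixed-parameter tractability in three cases:
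\begin{enumerate}
\item the system is \emph{odd}, i.e., there is a set of variables of which every equation contains an odd number;
\item every equation has at most $r$ variables, for a constant $r$;
\item every variable occurs in at most $\rho$ equations, for a constant $\rho$.
\end{enumerate}
In the first case they showed that the maximum excess is at least $\sqrt m$. Crowston, Gutin and Jones \cite{CGJ} extended the second and third cases. The proof of their Theorem~2 gives excess at least $m/(2\rho)$ with no restriction on $r$. The general problem was later shown to be fixed-parameter tractable in \cite{CFG}.

The bound $m/(2\rho)$ is essentially tight. Indeed, if we set each nonempty sum of $d$ variables equal to 1, then $\rho=2^{d-1}$, $m=2\rho-1$, and the maximum excess is 1. However, for $d\ge2$ this system is not odd, and the odd case is the one that \cite{CGJ} leaves aside. This suggests the following question. \emph{What excess is guaranteed in an odd system with $m$ equations of arbitrary length, if each variable occurs at most $\rho$ times?}

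The closest earlier work concerns short equations. H{\aa}stad \cite{Has} obtained excess $\Omega(m/\rho)$ for constant $r$. Barak et al. \cite{BMO}, building on Dinur et al. \cite{DFKO}, obtained excess $e^{-O(r)}m/\sqrt\rho$ for unweighted equations of odd length $r$, in time polynomial in the input size and $e^r$. Their guarantee drops below $m/(2\rho)$ when $r$ is a large multiple of $\log\rho$. For long equations, we know of no earlier bound that improves on the order of $\max\{m/\rho,\sqrt m\}$.

In this paper we show that the answer is $m\rho^{-1/2-o(1)}$, where $o(1)$ tends to zero as $\rho$ grows (Theorem~\ref{thm:main}). We also show that the $o(1)$ cannot be removed, and that oddness cannot be replaced by a local condition (Theorems~\ref{thm:tight} and~\ref{thm:local}). As an application, we prove that bounded polynomials with few terms have influential variables, whatever their degree (Theorem~\ref{thm:inf}).

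The main new tool is Lemma~\ref{lem:boost}. The proof in \cite{BMO} uses the fact that a polynomial of low degree is often comparable to its standard deviation in absolute value. Polynomials of high degree, such as $\prod_i(1+x_i)$, do not have this property. We show that for a polynomial with at most $\rho$ terms the property is restored, in expectation and up to a factor $\rho^{o(1)}$, if we may change $\rho^{o(1)}$ coordinates of a random point. These coordinates are chosen before the point is seen, which allows us to treat many polynomials at once.

\section{Odd Max Lin-2 above the Average}\label{sec:main}

We follow the conventions of \cite{CGJ}.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Odd Max Lin-2 above the Average} ({\OML})

\smallskip
\emph{Instance:} An odd system $S$ of equations $\sum_{i\in\al_j}z_i=b_j$ over $\mathbb{F}_2$, $j=1,\ldots,m$, where $\emptyset\ne\al_j\subseteq[n]=\{1,\ldots,n\}$; positive integral weights $w_j$ with sum $W$; a nonnegative integer $k$.

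\smallskip
\emph{Parameter:} $k$.

\smallskip
\emph{Question:} Does some assignment satisfy equations of total weight at least $(W+k)/2$?
\smallskip
\end{minipage}~}
\end{center}

We call a system \emph{irreducible} if the sets $\al_j$ are distinct. This can be achieved by merging equations with the same left-hand side \cite{GKSY}. Put $x_i=(-1)^{z_i}$, $\chi_\al=\prod_{i\in\al}x_i$ and $c_j=(-1)^{b_j}w_j$. The excess is then the polynomial
\[
X(x)=\sum_{j=1}^m c_j\chi_{\al_j}(x),\qquad x\in\{-1,1\}^n,
\]
and an instance is a {\sc yes}-instance if and only if $\max X\ge k$. We identify a variable with its index. An expectation over $x$ is uniform unless another distribution is indicated, and $\log$ is to base 2.

Throughout this section $S$ is irreducible and each variable occurs in at most $\rho$ equations, where $\rho\ge2$ is an integer. The lemmas do not assume that $S$ is odd. Apart from their claims on running time, they hold for arbitrary positive real weights. Let
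\[
\ell=\lceil\sqrt{\log\rho}\,\rceil,\qquad \delta=2^{-\ell},\qquad K=\ell^2 2^\ell .
\]

We start with a weighted form of the argument for Theorem~2 of \cite{CGJ}.

\begin{lemma}\label{lem:greedy}
An assignment with $X(x)\ge W/(2\rho)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Assume that $w_1\ge\cdots\ge w_m$. We eliminate variables one at a time. In each step we take a nonconstant term $a\chi_\beta$ of the current polynomial and a variable $v\in\beta$, substitute $x_v=\sgn(a)\chi_{\beta\setminus\{v\}}$, and collect like terms. This raises the constant term by exactly $|a|$.

After $t$ steps, at most $\rho t$ of the original terms contain an eliminated variable. Each of them has become a multiple of a single monomial, so at most $\rho t$ of the other original terms have been collected with one of them. Thus, if $2\rho t<m$, one of the first $2\rho t+1$ terms is intact, and the next step can use $|a|\ge w_{2\rho t+1}$. The final constant term is at least $w_1+w_{2\rho+1}+w_{4\rho+1}+\cdots\ge W/(2\rho)$. Now set the remaining variables by the method of conditional expectations and substitute back.
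\end{proof}

Let $\cB$ be a family of at most $\rho$ distinct subsets of $[n]$. For $\al\in\cB$ and $0\le v\le n$, let $\cB(\al,v)$ consist of the sets $\beta\in\cB$ with $\beta\setminus[v]=\al\setminus[v]$. Thus $\cB(\al,n)=\cB$ and $\cB(\al,0)=\{\al\}$. A variable $v$ splits $\cB(\al,v)$ into two parts, the sets that contain $v$ and the sets that do not. The part containing $\al$ is $\cB(\al,v-1)$.

Call a part \emph{light} if its size is at most $\delta|\cB(\al,v)|$. Let $P(\al)$ be the set of variables $v$ for which neither part is light, and let $d(\al)$ be the number of variables $v$ for which $\al$ lies in a light part. As $v$ goes down from $n$ to 1, the family shrinks by a factor of at most $1-\delta$ at each variable of the first kind, and at most $\delta$ at each variable of the second kind. Hence $(1-\delta)^{|P(\al)|}\rho\ge1$ and $\delta^{d(\al)}\rho\ge1$, so
\begin{equation}\label{eq:counts}
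|P(\al)|\le K,\qquad d(\al)\le\ell .
\end{equation}
Note that every variable of $P(\al)$ belongs to some set of $\cB$.

Now let $h=\sum_{\beta\in\cB}a_\beta\chi_\beta$. The coefficients are real and may be zero; they play no role in the definition of $P(\al)$. The following procedure changes a point $y$ only on $P(\al)$.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Procedure} $\mathcal R(\cB,h,\al,y)$

\smallskip
For $v=1,\ldots,n$ in turn, choose $x_v$ as follows, and then output $x$.
\begin{enumerate}
\item If $v\notin P(\al)$, put $x_v=y_v$.
\item If $v\in P(\al)$, choose $x_v\in\{-1,1\}$ with probability proportional to
\[
\Big(\sum_{\beta\in\cB(\al,v)}a_\beta\,\chi_{\beta\cap[v]}(x_1,\ldots,x_v)\Big)^2 .
\]
If both values are zero, choose $x_v$ uniformly.
\end{enumerate}
\smallskip
\end{minipage}~}
\end{center}

Let $\mu_\al$ be the distribution of the output when $y$ is uniform. The proof of the next lemma uses the one-variable step of Bonami's $(2,4)$-inequality \cite{Bon}, but pays for it only in light parts. The count (\ref{eq:counts}) is the one familiar from heavy path decompositions of trees \cite{ST}.

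\begin{lemma}\label{lem:boost}
We have
\[
(\E h^2)^2\le 9^\ell\;\E|h|\;\sum_{\al\in\cB}a_\al^2\,\E_{\mu_\al}|h| .
\]
\end{lemma}
\begin{proof}
We first prove, by induction on $n$, that every function $\phi\ge0$ on $\{-1,1\}^n$ satisfies
\begin{equation}\label{eq:weighted}
\E[h^2\phi]\le\sum_{\al\in\cB}3^{d(\al)}a_\al^2\,(\E_{\mu_\al}\phi^2)^{1/2}.
\end{equation}
This is trivial if $n=0$ or $\cB$ is empty. Otherwise, let
\[
\cB_0=\{\beta\in\cB: n\notin\beta\},\qquad \cB_1=\{\beta\setminus\{n\}: n\in\beta\in\cB\},
\]
and write $h=h_0+x_nh_1$, where $h_t$ is a polynomial in $x'=(x_1,\ldots,x_{n-1})$ on the family $\cB_t$. Put $\kappa_t=3$ if $|\cB_t|\le\delta|\cB|$, and $\kappa_t=1$ otherwise. Since $\cB(\al,n)=\cB$, the conditional distribution of $x_n$ given $x'$ under $\mu_\al$ does not depend on $\al$. Denote it by $\nu$, and let $\psi(x')=(\E_{x_n\sim\nu}\phi^2)^{1/2}$. We claim that for every $x'$,
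\begin{equation}\label{eq:onevar}
\E_{x_n}[h^2\phi]\le(\kappa_0h_0^2+\kappa_1h_1^2)\,\psi .
\end{equation}
If $\kappa_0=\kappa_1=1$, then $\nu$ is proportional to $h^2$, and the left side equals $(h_0^2+h_1^2)\E_\nu\phi\le(h_0^2+h_1^2)\psi$. Otherwise $\nu$ is uniform, and by Cauchy--Schwarz the left side is at most
\[
(h_0^4+6h_0^2h_1^2+h_1^4)^{1/2}\,\psi\le\min\{h_0^2+3h_1^2,\;3h_0^2+h_1^2\}\,\psi .
\]
This proves (\ref{eq:onevar}).

Let $\al\in\cB$ correspond to $\al'=\al\setminus\{n\}$ in $\cB_t$. The first $n-1$ steps of $\mathcal R$ for $(\cB,h,\al)$ are exactly the steps of $\mathcal R$ for $(\cB_t,h_t,\al')$. Hence $\E_{\mu_{\al'}}\psi^2=\E_{\mu_\al}\phi^2$. Also, $3^{d(\al)}=\kappa_t3^{d(\al')}$. Averaging (\ref{eq:onevar}) over $x'$ and applying the induction hypothesis to $(h_0,\psi)$ and $(h_1,\psi)$ gives (\ref{eq:weighted}).

Let $\tau^2=\E h^2=\sum_\al a_\al^2$ and $M=\sum_\al a_\al^2\E_{\mu_\al}|h|$. Take $\phi=|h|^{1/2}$ in (\ref{eq:weighted}). By (\ref{eq:counts}) and Cauchy--Schwarz, $\E|h|^{5/2}\le3^\ell\tau M^{1/2}$. H\"older's inequality gives $\tau^2\le(\E|h|)^{1/3}(\E|h|^{5/2})^{2/3}$. Thus $\tau^3\le3^\ell\tau\,(M\,\E|h|)^{1/2}$, and the lemma follows.
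\end{proof}

Let $U\subseteq[n]$, and let $J$ be the set of indices $j$ with $|\al_j\cap U|=1$. Assume that $J\ne\emptyset$, and put
\begin{equation}\label{eq:VD}
V=\sum_{j\in J}w_j^2,\qquad \Delta=\max_{v\in[n]}\sum_{j\in J:\,v\in\al_j}w_j^2,\qquad T=\frac{V}{\sqrt\Delta}.
\end{equation}
For $i\in U$, let $J_i=\{j\in J:i\in\al_j\}$ and $\cB_i=\{\al_j\setminus\{i\}:j\in J_i\}$. The sets $J_i$ partition $J$. Each $\cB_i$ consists of $|J_i|\le\rho$ distinct sets, all disjoint from $U$. Let $\lambda=1/(2K\Delta)$, so that $\lambda\sum_{j\in J_i}w_j^2\le1/2$.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Algorithm} $\mathcal C$

\begin{enumerate}
\item Independently for each $i\in U$, mark at most one $j\in J_i$, marking $j$ with probability $\lambda w_j^2$. If $j$ is marked, let $P_i=P(\al_j\setminus\{i\})$, computed in $\cB_i$. If nothing is marked, let $P_i=\emptyset$.
\item For each $i\in U$, put $F_i=\bigcup_{i'\ne i}P_{i'}$ and
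\[
h_i=\sum_{j\in J_i:\ \al_j\cap F_i=\emptyset}c_j\chi_{\al_j\setminus\{i\}} .
\]
\item Choose $y\in\{-1,1\}^n$ uniformly. If $j\in J_i$ is marked, let $y^i$ be the output of $\mathcal R(\cB_i,h_i,\al_j\setminus\{i\},y)$. If nothing in $J_i$ is marked, let $y^i=y$.
\item Put $G=\sum_{i\in U}|h_i(y^i)|$.
\end{enumerate}
\smallskip
\end{minipage}~}
\end{center}

In Step 3 we regard $h_i$ as a polynomial on the whole family $\cB_i$, with some coefficients equal to zero.

\begin{lemma}\label{lem:gain}
We have $\E G\ge G_0$, where $G_0=T/(2\ell(3\sqrt2)^\ell)$.
\end{lemma}
\begin{proof}
Fix $i$ and condition on the choices of Step 1 for all $i'\ne i$. This determines $h_i$. Let $\tau_i^2$ be the sum of the squares of its coefficients, let $L=\E|h_i|$, and let $M$ be the sum in Lemma~\ref{lem:boost} for $h=h_i$. Nothing in $J_i$ is marked with probability at least $1/2$, and $j$ is marked with probability $\lambda w_j^2$. So the conditional expectation of $|h_i(y^i)|$ is at least
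\[
L/2+\lambda M\ge\sqrt{2\lambda LM}\ge\sqrt{2\lambda}\;3^{-\ell}\tau_i^2,
\]
by Lemma~\ref{lem:boost}.

An equation of $J$ is omitted in Step 2 only if it contains a variable of some $P_i$. Hence $\sum_i\tau_i^2\ge V-\Delta\sum_i|P_i|$. By (\ref{eq:counts}), $\E\sum_i|P_i|\le\lambda VK=V/(2\Delta)$. Therefore $\E\sum_i\tau_i^2\ge V/2$, and
\[
\E G\ge\frac{V}{2\cdot3^\ell\sqrt{K\Delta}}=G_0.\qedhere
\]
\end{proof}

The points $y^i$ need not agree with one another, and so far we have ignored the equations that do not appear in any $h_i$. We deal with both difficulties by making $G$ the linear coefficient of a polynomial in one variable. This device comes from \cite{DFKO,BMO}, where it is applied to single variables; we apply it to groups of variables. We need Markov's inequality \cite{Che}: a real polynomial $q$ of degree at most $D$ satisfies $\max|q'|\le4D^2\max|q|$, where both maxima are over $[0,1/2]$.

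\begin{lemma}\label{lem:extract}
Given any outcome of Algorithm $\mathcal C$ and an integer $D\ge1$, we can find an assignment with $|X(x)|\ge G/(8D^2)-2^{-D}W$, in time polynomial in $D$ and the size of $S$.
\end{lemma}
\begin{proof}
For $i\in U$, define the \emph{group} $Q_i=\{i\}\cup(P_i\setminus F_i)$. Let $Z$ be the set of variables lying in at least two of the sets $P_i$. The groups and $Z$ are pairwise disjoint, and
\begin{equation}\label{eq:F}
F_i=Z\cup\bigcup_{i'\ne i}(Q_{i'}\setminus\{i'\}).
\end{equation}
For $\gamma\in[0,1]$ and $\sigma\in\{-1,1\}$, define a random assignment $x$ as follows. The variables of $Z$ are uniform. Independently for each $i$, with probability $\gamma$ we put $x_i=\sigma\sgn h_i(y^i)$, where $\sgn0=1$, and $x_v=y^i_v$ for the other $v\in Q_i$. With probability $1-\gamma$, the variables of $Q_i$ are uniform. For every remaining variable, $x_v=y_v$. Write $\E_{\gamma,\sigma}$ for the corresponding expectation.

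If $\al_j$ meets $Z$, then $\E_{\gamma,\sigma}\chi_{\al_j}=0$. Otherwise $\E_{\gamma,\sigma}\chi_{\al_j}=\pm\sigma^{|\al_j\cap U|}\gamma^{t_j}$, where $t_j$ is the number of groups met by $\al_j$, and the sign does not depend on $\gamma$ or $\sigma$. Consequently
\[
p(\gamma)=\tfrac12(\E_{\gamma,1}X-\E_{\gamma,-1}X)=\sum_{t\ge1}p_t\gamma^t,\qquad\text{with}\quad\sum_t|p_t|\le W .
\]
Equation $j$ contributes to $p_1$ exactly when $\al_j$ avoids $Z$, contains an odd number of variables of $U$, and meets only one group. By (\ref{eq:F}), this means that $j\in J_i$ and $\al_j\cap F_i=\emptyset$ for some $i$. Since $y^i$ agrees with $y$ outside $P_i$, the contribution is $c_j\chi_{\al_j\setminus\{i\}}(y^i)\sgn h_i(y^i)$. Thus $p_1=G$.

Let $q=\sum_{t\le D}p_t\gamma^t$. On $[0,1/2]$ we have $|p-q|\le2^{-D}W$, and Markov's inequality gives $\max|q|\ge G/(4D^2)$. Every point of this interval is within $1/(8D^2)$ of a multiple of $1/(4D^2)$ in the interval. By Markov's inequality again, $|q(\gamma)|\ge G/(8D^2)$ at one of these multiples. For this $\gamma$ and some $\sigma$,
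\[
|\E_{\gamma,\sigma}X|\ge G/(8D^2)-2^{-D}W .
\]
We find $\gamma$ and $\sigma$ by trying all of them. We then apply the method of conditional expectations, first to the coins of the groups and then to the uniform variables.
\end{proof}

Put $\Gamma=2^{15}\ell^5(3\sqrt2)^\ell$. As $3\sqrt2<5$, we have
\begin{equation}\label{eq:Gamma}
\ell^2\Gamma=O\big(5^{\sqrt{\log\rho}}\big).
\end{equation}

\begin{lemma}\label{lem:core}
Given $U$ with $J\ne\emptyset$, we can find an assignment with $|X(x)|\ge T/\Gamma$, in expected time polynomial in $\rho$ and the size of $S$.
\end{lemma}
\begin{proof}
If $W\ge2\rho T$, use Lemma~\ref{lem:greedy}. Otherwise, repeat Algorithm $\mathcal C$ until $G\ge G_0/2$. Since $G\le W$, Lemma~\ref{lem:gain} shows that each trial succeeds with probability at least $G_0/(2W)\ge\rho^{-O(1)}$. Now apply Lemma~\ref{lem:extract} with $D=20\ell^2$. We have
\[
\frac{G}{8D^2}\ge\frac{T}{12800\,\ell^5(3\sqrt2)^\ell}\ge\frac{2T}{\Gamma}.
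\]
Also $\rho\le2^{\ell^2}$ and $\ell^5(3\sqrt2)^\ell\le2^{3\ell^2}$, so $2^{-D}W\le2^{1-19\ell^2}T\le T/\Gamma$.
\end{proof}

It remains to choose $U$. The following is the standard sampling argument for unique coverage; see Demaine et al. \cite{DFHS}.

\begin{lemma}\label{lem:unique}
There is a random set $U\subseteq[n]$ such that, for at least $m/2$ indices $j$, the probability of $|\al_j\cap U|=1$ is at least $1/(18\ell^2)$. If $m\le\rho$, this holds for all $j$. Moreover, a set $U$ with $|J|\ge m/(36\ell^2)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $U_0$ be an inclusion-minimal set meeting every $\al_j$. Each variable of $U_0$ is the only variable of $U_0$ in some equation, so $|U_0|\le m$. Put $a_j=|\al_j\cap U_0|\ge1$. Since $\sum_ja_j\le\rho m$, at least $m/2$ indices have $a_j\le2\rho$. If $m\le\rho$, then all of them do.

Choose $t$ uniformly from $\{0,1,\ldots,\ell^2+1\}$, a set of size at most $3\ell^2$. Form $U$ by keeping each variable of $U_0$ independently with probability $2^{-t}$. If $a_j\le2\rho$, then one value of $t$ satisfies $2^{t-1}<a_j\le2^t$. For this $t$, the probability of $|\al_j\cap U|=1$ is $a_j2^{-t}(1-2^{-t})^{a_j-1}\ge1/(2e)>1/6$. The last assertion follows by the method of conditional expectations.
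\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $S$ be an irreducible system of $m$ equations with positive integral weights, in which each variable occurs at most $\rho$ times, $\rho\ge2$. Then some assignment satisfies
\[
|X(x)|\ge\frac{c\,m}{5^{\sqrt{\log\rho}}\sqrt\rho}.
\]
If $S$ is odd, then some assignment satisfies this inequality with $X(x)$ in place of $|X(x)|$. In both cases the assignment can be found in expected polynomial time.
\end{theorem}
\begin{proof}
The bound decreases with $\rho$, so we may assume that $\rho\le m+1$. Take $U$ and $J$ from Lemma~\ref{lem:unique}. We define subsystems $S=S_1,S_2,\ldots$, keeping $U$ fixed. While $S_t$ contains an equation of $J$, let $V_t$, $\Delta_t$ and $T_t$ be the quantities (\ref{eq:VD}) for $S_t$, and let $v_t$ be a variable attaining $\Delta_t$. Obtain $S_{t+1}$ by deleting from $S_t$ all equations containing $v_t$. Then $V_{t+1}=V_t-\Delta_t$. When no equation of $J$ is left, put $V_t=0$ from then on.

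Let $T^*=\max_tT_t$. Then $\Delta_t\ge(V_t/T^*)^2$. As $\Delta_1\le V_1$, we get $V_1\le(T^*)^2$. If $V_{t+1}>0$, then
\[
\frac1{V_{t+1}}\ge\frac1{V_t}+\frac{\Delta_t}{V_t^2}\ge\frac1{V_t}+\frac1{(T^*)^2}.
\]
Hence $V_t\le(T^*)^2/t$ for all $t$. All weights are at least 1, so $S_t$ contains at most $V_t$ equations of $J$. At most $(t-1)\rho$ equations were deleted to obtain $S_t$. Taking $t=\lceil T^*/\sqrt\rho\,\rceil$, we conclude that
\[
|J|\le(t-1)\rho+(T^*)^2/t\le2T^*\sqrt\rho .
\]

Apply Lemma~\ref{lem:core} to a subsystem $S_t$ with $T_t=T^*$. The excess of $S_t$ is the average of $X$ over the variables $v_1,\ldots,v_{t-1}$. Setting these variables by conditional expectations, we obtain $x$ with
\[
|X(x)|\ge\frac{T^*}{\Gamma}\ge\frac{m}{72\,\ell^2\Gamma\sqrt\rho}.
\]
Now use (\ref{eq:Gamma}).

If $S$ is odd, Gaussian elimination finds a set of variables of which every equation contains an odd number. Negating these variables changes the sign of $X$.
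\end{proof}

The rank reduction of \cite{GKSY} leaves at most $m$ variables without changing the equations' weights or the answer. This gives the following consequence.

\begin{corollary}\label{cor:kernel}
An irreducible instance of {\OML} in which each variable occurs at most $\rho$ times either is a {\sc yes}-instance, or reduces in polynomial time to an equivalent instance with $O(k\sqrt\rho\;5^{\sqrt{\log\rho}})$ equations and variables.
\end{corollary}

The corresponding bounds from \cite{GKSY} and \cite{CGJ} are $O(k^2)$ and $O(k\rho)$. For $\rho=k$, for example, both are quadratic, whereas Corollary~\ref{cor:kernel} gives $k^{3/2+o(1)}$. For unweighted equations of odd length $r$, the bound of \cite{BMO} remains the better one when $r$ is constant. Theorem~\ref{thm:main} is better once $r$ exceeds a sufficiently large multiple of $\sqrt{\log\rho}$.

Theorem~\ref{thm:main} can also be read as a bound on covering radius, by taking the columns of the coefficient matrix as generators of a code. Suppose that a binary linear code of length $m$ has dual distance at least 3, contains the all-ones word, and is spanned by words of weight at most $\rho$. Then its covering radius is at most $m/2-m\rho^{-1/2-o(1)}$. Without the last assumption, one has the classical bound $(m-\sqrt m)/2$ of Helleseth et al. \cite{HKM}.

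\section{Odd and Locally Odd Systems of Small Excess}\label{sec:limits}

We first show that the exponent in Theorem~\ref{thm:main} is optimal and that a factor growing with $\rho$ must be lost. The construction iterates a quadratic function of four variables, which Ambainis \cite{Amb} iterated for a different purpose.

\begin{theorem}\label{thm:tight}
For infinitely many $\rho$, there are arbitrarily large odd irreducible systems with unit weights, in which each variable occurs $\rho$ times and
\[
\max X\le\frac{\sqrt2\,m}{\sqrt{\rho\log\rho}}.
\]
\end{theorem}
\begin{proof}
Let $X_0=x_1$ and $X_{t+1}=A(C+C')+A'(C-C')$, where $A,A',C,C'$ are copies of $X_t$ on disjoint sets of variables. All coefficients of $X_t$ are $\pm1$. The number of terms satisfies $m_{t+1}=4m_t^2$, so $m_t=4^{2^t-1}$. By induction, each variable occurs in $\rho_t=m_t/2^t$ terms.

Also by induction, $|X_t|=\sqrt{m_t}$ at every point, since one of $C+C'$ and $C-C'$ is zero and the other is $\pm2\sqrt{m_t}$. The system is odd: given a set of variables meeting each term of $X_t$ exactly once, its copies in $A$ and $A'$ together meet each term of $X_{t+1}$ exactly once. Finally, $\sqrt{m_t}=m_t/\sqrt{2^t\rho_t}$ and $\log\rho_t<2^{t+1}$. Taking disjoint copies makes $m$ arbitrarily large.
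\end{proof}

A system is odd if and only if no odd number of its left-hand sides sum to zero. It is natural to ask whether it suffices to forbid short dependencies of this kind. For Max Cut it does: Shearer \cite{She} proved that triangle-free graphs of maximum degree $\rho$ have excess $\Omega(m/\sqrt\rho)$. For linear systems the answer is negative, even when the length of the equations is bounded.

\begin{theorem}\label{thm:local}
For every integer $g\ge3$ there is $\varepsilon>0$ such that the following holds. There are irreducible systems with unit weights, with at most $12g$ variables per equation and arbitrarily large maximum occurrence $\rho$, in which every set of at most $g$ equations is odd and $\max X=O(m\rho^{-1/2-\varepsilon})$.
\end{theorem}
\begin{proof}
Let $q=6g$ and let $N$ be large. All constants in this proof may depend on $g$. For $x\in\{-1,1\}^N$, write $Y=x_1+\cdots+x_N$. We first find a $2q$-uniform hypergraph $H$ on $[N]$ such that:
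\begin{enumerate}
\item[(i)] every vertex has degree $O(N^{q+1})$;
\item[(ii)] every nonempty set of at most $g$ edges has a symmetric difference of size greater than $g$;
\item[(iii)] $\sum_{e\in H}\chi_e(x)\ge c_1N^{q+2}(Y/N)^{2q}-O(N^{(q+3)/2})$ for all $x$, where $c_1>0$.
\end{enumerate}
Include each $2q$-set independently with probability $p=N^{2-q}$. Property (i) holds with high probability by Chernoff's bound. For fixed $x$, the sum $\sum_{e\in H}\chi_e(x)$ has variance at most $N^{q+2}$. By Bernstein's inequality and a union bound, with high probability it is within $3N^{(q+3)/2}$ of its mean for all $x$.

The mean is $p$ times the elementary symmetric polynomial of degree $2q$ in $x$. Every power sum of $x$ equals $Y$ or $N$. By Newton's identities, the symmetric polynomial is therefore $Y^{2q}/(2q)!$ plus a fixed linear combination of terms $Y^aN^b$ with $a<2q$ and $a+2b\le2q$. By Young's inequality, it is at least $c_1Y^{2q}-O(N^q)$. This gives (iii).

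If $t\le g$ edges violate (ii), their union has at most $qt+g$ vertices. So the expected number of violating sets is $O(\sum_{t\le g}N^{qt+g}p^t)=O(N^{3g})$, and with probability at least $1/2$ their number is $O(N^{3g})$. Delete one edge from each. As $3g<(q+3)/2$, property (iii) is preserved.

Let $B$ be a power of two with $N^{q+1/q}\le B<2N^{q+1/q}$, and let $(\epsilon_{ab})$ be a Hadamard matrix of order $B$. Take $B$ left classes and $B$ right classes, each consisting of $N$ variables and carrying a copy of $H$. Let $Y_a$ and $Y'_b$ be the sums of the variables in left class $a$ and right class $b$, respectively. Define
\[
X=\sum_{a,b=1}^B\epsilon_{ab}Y_aY'_b-\sum_e\chi_e,
\]
where $e$ runs over the edges of all $2B$ copies of $H$. The first sum expands into $B^2N^2$ \emph{short} equations with two variables each. The second gives \emph{long} equations. By (i), $\rho=\Theta(BN)=\Theta(N^{q+1+1/q})$ and $m=\Theta(BN\rho)$.

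Suppose that the left-hand sides of at most $g$ equations sum to zero. If one of the equations is long, then by (ii) more than $g$ variables of its class occur an odd number of times in the long equations. The short equations cannot cancel them, as each has at most one variable in that class. So all the equations are short. Each contains exactly one left variable, so their number is even. Hence every set of at most $g$ equations is odd.

The Hadamard matrix has operator norm $\sqrt B$, so the first sum in $X$ is at most $\sqrt B\,(\sum_aY_a^2+\sum_b(Y'_b)^2)$. Consider a class with sum $Y$, and write $(Y/N)^2=uN^{-(q+1)/(2q)}$ with $u\ge0$. By (iii), the class contributes at most
\[
\sqrt B\,Y^2-c_1N^{q+2}(Y/N)^{2q}+O(N^{(q+3)/2})\le N^{(q+3)/2}\big(\sqrt2\,u-c_1u^q+O(1)\big)
\]
to the resulting upper bound on $X$. Thus $\max X=O(BN^{(q+3)/2})$. On the other hand, $m/\sqrt\rho=\Theta(BN^{(q+3)/2+1/(2q)})$. The theorem follows with $\varepsilon=1/(2(q^2+q+1))$.
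\end{proof}

\section{Influential Variables of Sparse Polynomials}\label{sec:inf}

Write a function on $\{-1,1\}^n$ as $f=\sum_\al\hat f(\al)\chi_\al$. Its variance is $\Var(f)=\sum_{\al\ne\emptyset}\hat f(\al)^2$, and the influence of a variable $v$ is $\Inf_v(f)=\sum_{\al\ni v}\hat f(\al)^2$. Aaronson and Ambainis \cite{AA} conjectured that a function of degree $d$ with values in $[-1,1]$ has a variable of influence at least $(\Var(f)/d)^{O(1)}$. Bounds exponential in $d$ follow from \cite{DFKO}, and Turturean \cite{Tur} recently proved the conjecture with the bound $\Omega(\Var(f)^{5/2}/d^6)$.

In Max Lin-2 the natural measure of size is the number of terms, which places no bound on the degree. A function with $s$ terms trivially has a variable of influence at least $\Var(f)/s$. Lemma~\ref{lem:core} gives a bound whose dependence on $s$ is subpolynomial.

\begin{theorem}\label{thm:inf}
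There is an absolute constant $c'>0$ such that every $f:\{-1,1\}^n\to[-1,1]$ with at most $s$ nonzero Fourier coefficients, $s\ge2$, satisfies
\[
\max_v\Inf_v(f)\ge c'\,\frac{\Var(f)^2}{25^{\sqrt{\log s}}}.
\]
\end{theorem}
\begin{proof}
We may assume that $f$ is not constant. Then $X=f-\E f$ is the excess of an irreducible system with $m\le s$ equations and real weights $|\hat f(\al)|$. Take $\rho=s$. By Lemma~\ref{lem:unique}, some set $U$ has $V\ge\Var(f)/(18\ell^2)$. Clearly $\Delta\le\max_v\Inf_v(f)$. As $|X|\le2$, Lemma~\ref{lem:core} gives $V/\sqrt\Delta\le2\Gamma$. Hence
\[
\max_v\Inf_v(f)\ge\frac{\Var(f)^2}{(36\,\ell^2\Gamma)^2},
\]
and it remains to use (\ref{eq:Gamma}).
\end{proof}

The exponent 2 of the variance cannot be lowered while the loss stays $s^{o(1)}$, as $(x_1+\cdots+x_s)/s$ shows. Some loss in $s$ is also necessary: the functions $X_t/\sqrt{m_t}$ from Theorem~\ref{thm:tight} have variance 1, and all their influences are $O(1/\log s)$. We do not know whether the factors $2^{O(\sqrt{\log\rho})}$ and $2^{O(\sqrt{\log s})}$ in Theorems~\ref{thm:main} and~\ref{thm:inf} can be replaced by powers of $\log\rho$ and $\log s$.

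\begin{thebibliography}{99}

\bibitem{AA} S. Aaronson and A. Ambainis, The need for structure in quantum speedups. \emph{Theory Comput.} 10 (2014), 133--166.

\bibitem{Amb} A. Ambainis, Polynomial degree vs. quantum query complexity. \emph{J. Comput. Syst. Sci.} 72 (2006), 220--238.

\bibitem{BMO} B. Barak, A. Moitra, R. O'Donnell, P. Raghavendra, O. Regev, D. Steurer, L. Trevisan, A. Vijayaraghavan, D. Witmer and J. Wright, Beating the random assignment on constraint satisfaction problems of bounded degree. \emph{Proc. APPROX/RANDOM 2015}; arXiv:1505.03424.

\bibitem{Bon} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{Che} E. W. Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem{CFG} R. Crowston, M. Fellows, G. Gutin, M. Jones, F. Rosamond, S. Thomass\'e and A. Yeo, Simultaneously satisfying linear equations over $\mathbb{F}_2$: MaxLin2 and Max-$r$-Lin2 parameterized above average. \emph{Proc. FSTTCS 2011}; arXiv:1104.1135.

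\bibitem{CGJ} R. Crowston, G. Gutin and M. Jones, Note on Max Lin-2 above average. \emph{Inform. Process. Lett.} 110 (2010), 451--454.

\bibitem{DFHS} E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour, Combination can be hard: approximability of the unique coverage problem. \emph{SIAM J. Comput.} 38 (2008), 1464--1483.

\bibitem{DFKO} I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell, On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.} 160 (2007), 389--412.

\bibitem{GKSY} G. Gutin, E. J. Kim, S. Szeider and A. Yeo, A probabilistic approach to problems parameterized above or below tight bounds. \emph{J. Comput. Syst. Sci.} 77 (2011), 422--429.

\bibitem{Has} J. H{\aa}stad, On bounded occurrence constraint satisfaction. \emph{Inform. Process. Lett.} 74 (2000), 1--6.

\bibitem{HKM} T. Helleseth, T. Kl{\o}ve and J. Mykkeltveit, On the covering radius of binary codes. \emph{IEEE Trans. Inform. Theory} 24 (1978), 627--628.

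\bibitem{MRS} M. Mahajan, V. Raman and S. Sikdar, Parameterizing above or below guaranteed values. \emph{J. Comput. Syst. Sci.} 75 (2009), 137--153.

\bibitem{She} J. B. Shearer, A note on bipartite subgraphs of triangle-free graphs. \emph{Random Structures Algorithms} 3 (1992), 223--226.

\bibitem{ST} D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.} 26 (1983), 362--391.

\bibitem{Tur} D. Turturean, A proof of the Aaronson--Ambainis conjecture. arXiv:2611.09773, 2026.

\end{thebibliography}

\end{document}
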